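# Min-Max Load Balancing Can Be Unstable at Arbitrarily Low Utilization in Multihop FIFO Wireless Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—The load of a wireless node is its queue length divided by the number of slots it holds. The Local Voting algorithm aims to equalize these loads, and so minimize the largest, in networks with one first-in-first-out (FIFO) queue per node. We ask whether a scheduler that meets this goal in every frame keeps a multihop network stable. It need not, even with Poisson arrivals, acyclic routes, and traffic that is an arbitrarily small fraction of capacity. We construct unit disk networks with shortest-path routes in which equalizing all loads at the min-max level makes the backlog diverge almost surely. We then construct networks on general graphs, with prescribed routes and sufficiently long frames, in which *every* scheduler that minimizes the maximum load is unstable, however it assigns spare slots. Finally, if every node receives on average at least its equalized share, the backlog grows sublinearly below a utilization of order $1/(h\log(2h|N|))$, for $|N|$ nodes and routes of at most $h$ hops.

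**Index Terms**—Multihop wireless networks, Node scheduling, Load balancing, FIFO, Stability.

## I. Introduction

In a multihop wireless network, serving one queue fills another. A schedule that is best for the present backlog may therefore create a worse one later, and stability has been a central question since the back-pressure policy of [1].

Several policies keep only one queue per transmitter. In [2], the authors prove that the Proportional Scheduler, which maximizes $\sum_i q^i\log p^i$ for queue lengths $q^i$ and service rates $p^i$, stabilizes FIFO networks throughout the interior of the capacity region. Service rates proportional to queue lengths are studied in [3] for single-hop channels. Reference [4], the closest work to ours, proves that this rule is throughput optimal in multihop networks when each queue is served in *random order*.

Subcritical networks can also be unstable [5]. For FIFO this can happen at arbitrarily low utilization if service times depend on the class [6], or if arrivals are adversarial [7], [8]. Those examples rely on cycles in the routing. Reference [9] proves that MaxWeight can be unstable with unit packets and i.i.d. arrivals, in an example with utilization above $1/2$.

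In this paper, we study the objective behind Local Voting, proposed by Vergados *et al.* [10]. They use FIFO queues, call a schedule *nodally optimal* if it minimizes the maximum load, and design a protocol that drives the loads towards consensus. They expect good end-to-end behavior because end-to-end delay is a sum of nodal delays, and they note that their protocol may stop at a local optimum. We ask what happens if that obstacle is removed: *does a scheduler that reaches the optimum in every frame guarantee any fraction of the capacity?*

It does not. Theorem 1 treats consensus at the optimal load in unit disk networks. It shows that the guarantee of [4] falls from full capacity to zero when random order is replaced by FIFO. Theorem 2 treats all nodally optimal schedulers at once, on general graphs with long frames. We know of no earlier instability result for either class.

The proofs borrow the scheme of growing cycles from [5], [6], and the use of many light queues feeding one queue from [9]. That multiplexing can make a flow burstier is classical [11]. The parity constraints behind Theorem 2 are modeled on Edmonds' odd-set inequalities [12].

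Section II gives the model. Section III presents the networks and the instability theorems. Section IV gives a positive guarantee, and Section V concludes. The theorems are proved in the Appendix.

## II. Network Model and Load Balancing

The network is a graph $\mathcal G=(N,E)$. Two nodes *conflict* if they are adjacent or have a common neighbor. Time is divided into frames $t=0,1,\dots$ of $S$ slots, and each slot is given to a conflict-free set of nodes.

Flow $r$ has a fixed route. Its source receives a Poisson number of packets with mean $S\lambda_r$ in each frame, independently of other flows and of the past. Each node has one FIFO queue. A node with $q_t^i$ packets and $p_t^i$ slots sends $d_t^i=\min\{p_t^i,q_t^i\}$ packets. Forwarded packets join their next queue at the end of the frame, in order of reception. A scheduler may be randomized and may use the whole history.

For $q\ge0$, write $|q|=\sum_iq^i$ and
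$$\chi(q)=\min\Big\{\sum_I\theta_I:\ \sum_I\theta_I\mathbf 1_I=q,\ \theta\ge0\Big\},$$
where $I$ ranges over conflict-free sets. The function $\chi$ is monotone, homogeneous and subadditive, and $\max_iq^i\le\chi(q)\le|q|$.

**Table I: Notation**

| Symbol | Meaning |
|---|---|
| $a^i$ | Total rate of the flows transmitted by node $i$ |
| $\rho=\chi(a)$ | Utilization; capacity corresponds to $\rho=1$ |
| $T_t=\max\{S,\chi(q_t)\}$ | Min-max nodal delay in slots, at least one frame |
| $\mathrm E_t$ | Expectation given the history at the start of frame $t$ |

### A. Load Balancing

The load of a nonempty node is $q^i_t/p^i_t$, which we leave unrounded. A scheduler is *nodally optimal* if it minimizes the largest load in every frame. With divisible slots, consensus at the optimal load makes node $i$ send $Sq_t^i/T_t$ packets.

**Definition 1.** A scheduler is *$\delta$-optimal* if $\mathrm E_td_t^i\ge Sq_t^i/T_t-\delta S$ for all $i,t$. It is *$\delta$-equalizing* if $|\mathrm E_td_t^i-Sq_t^i/T_t|\le\delta S$ for all $i,t$.

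**Definition 2.** A scheduler is *unstable* if, from every initial state, $|q_t|\to\infty$ almost surely and $\liminf|q_t|/t>0$ with positive probability.

**Lemma 1.** If $0<\delta<1$ and $S\ge|N|/\delta$, every nodally optimal scheduler is $\delta$-optimal, and a $\delta$-equalizing scheduler exists. If $S=1$, a $0$-equalizing scheduler exists.

*Proof.* For $q\ne0$, take a basic optimal solution $\theta$. It uses at most $|N|$ sets, so giving each set $\lceil(S-|N|)\theta_I/\chi(q)\rceil$ slots fits in a frame. Hence a nodally optimal schedule has
$$p^i\ge(S-|N|)q^i/\chi(q)\ge Sq^i/T-|N|.$$
Also $q^i\ge Sq^i/T$, which proves the first claim. Giving each set $\lfloor S\theta_I/T\rfloor$ slots is $\delta$-equalizing. For $S=1$, choose $I$ with probability $\theta_I/T$. ∎

The last scheduler is the queue-proportional rule of [4].

## III. The Proposed Networks

### A. A Unit Disk Network

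Let $A\ge7$ be an integer and let $n$ be a large multiple of $4$. Put
$$K=n^2,\qquad L=n^4,\qquad m=An,\qquad R=6m.$$
In the network $\mathcal U_n$, nodes are neighbors when their distance is less than $3/2$. Draw $m$ rays from the origin, at angles $1/m,2/m,\dots,1$ radians. Each ray carries:

- a *local lane* and a *through lane*, each with a node at radius $R+L+d$ for every *depth* $d=1,\dots,11K$ (the two nodes share a position);
- a *shared segment*, with nodes $1,\dots,L$ at radii $R+L,\dots,R+1$;
- *drain* nodes at radii $R,\dots,1$.

The drain continues as a single line through $(0,0),(-1,0),\dots$, and we assign radius $-k$ to $(-k,0)$. Its *level* $l=1,\dots,K/2$ consists of the nodes of radius $R+1-l$. A gateway follows the last level.

Packets move inward along their lane, the shared segment and the drain. There are two kinds of flows.

- Each local-lane node of depth in $[1,3K]\cup[8K+1,11K]$ sends a *local flow* of rate $n^{-3}$ to the node of radius $R$ on its ray.
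- Each through-lane node of depth in $[5K+1,6K]$ sends a *through flow* of rate $n^{-4}$ to the gateway.

Every edge changes the radius by at most one, so these routes are shortest paths. They all point towards the root of one tree.

A *cell* is either a drain level, or the set of nodes on one ray at one radius greater than $R$ (a *ray cell*). Different rays are more than $3$ apart beyond radius $R$. Distinct cells whose radii agree modulo $3$ therefore do not conflict, and
$$\max_iq^i\le\chi(q)\le3\max_{\text{cells }\mathcal C}\ \sum_{i\in\mathcal C}q^i.\tag{1}$$
A ray cell carries traffic at most $7/n$ and a level carries $A/n$. Thus $\rho\le3A/n$.

### B. Instability Properties

**Theorem 1.** There is an absolute constant $A$ such that, for all sufficiently large $n$ divisible by $4$ and every frame length, every $n^{-16}$-equalizing scheduler is unstable on $\mathcal U_n$. This network has $O(n^5)$ nodes, routes of $O(n^4)$ hops, and utilization at most $3A/n$.

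To see the mechanism, measure time in units of the current nodal delay. On this clock a hop takes about one unit, and every source injects at a rate proportional to $T_t$. A period of high delay is then a pulse at all sources.

The lanes turn this pulse into two pulses of local traffic with a light pulse of through traffic between them. In the shared segment the local pulses spread until they meet. FIFO keeps the through packets between them, which squeezes their duration from order $K$ to order $\sqrt K$. All rays do this at once, and the merged burst produces a still higher delay in the drain.

An equalizing scheduler can leave slots unused, whereas [10] also asks for maximal schedules. On general graphs, no use of the spare slots helps.

**Theorem 2.** For every $\varepsilon>0$ there are $\delta>0$ and a network with $\rho<\varepsilon$, whose prescribed routes form a forest, on which every $\delta$-optimal scheduler is unstable for every frame length. In particular, if $S\ge|N|/\delta$, every nodally optimal scheduler is unstable, including those whose schedules are maximal and balanced.

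The proofs are in Appendices A and B.

## IV. Evaluation

Our evaluation is analytical. Both networks can be stabilized with FIFO queues: by [2, Theorem 1], the Proportional Scheduler is positive recurrent whenever $\rho<1$. The instability is therefore caused by the scheduling objective.

The next result shows that long routes are necessary in examples of polynomial size.

**Theorem 3.** Suppose that all routes have at most $h$ hops and
$$\rho<\frac1{2h\lceil\log_2(2h|N|)\rceil}.$$
Then $|q_t|/t\to0$ almost surely under every $0$-optimal scheduler.

The proof is in Appendix C. Consider the queue-proportional rule with FIFO, on networks with at most $h^2$ nodes and $h$ hops per route. By Theorems 1 and 3, the utilization up to which it guarantees sublinear backlog lies between $c/(h\log h)$ and $Ch^{-1/4}$ for large $h$, with absolute constants $c,C>0$.

## V. Conclusion

Minimizing the maximum nodal delay in every frame guarantees no positive fraction of the capacity of a multihop FIFO network. For consensus at the optimal load, this holds already in unit disk networks with shortest-path routing.

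These are worst-case results on large networks, and they concern the targets of Local Voting. They do not cover a protocol that stops short of those targets. We leave open whether Theorem 2 holds for unit disk networks, and the gap between the two bounds in Section IV.

## Appendix A: Proof of Theorem 1

Constants $c,C,B>0$ are absolute, and $c_A,C_A>0$ may depend on $A$. We fix $A$ first and then take $n$ large.

### 1) Reduction to an ideal response

A *burst of size* $M_*\ge S/\delta$ is a state with $\lceil\lambda_rM_*\rceil$ packets of each flow $r$ at its source, and at most $\delta M_*$ other packets. Start from a burst and define the clock
$$\tau_t=\sum_{s<t}S/T_s.$$
For $\tau\in[\tau_t,\tau_{t+1})$, put $q(\tau)=q_t$ and $T(\tau)=T_t$. Let $\mu$ be the measure with an atom $M_*$ at $0$ and density $T(\tau)$ afterwards. Put $\Theta(\tau)=\mu(-\infty,\tau]$, so that $\Theta(\tau_t)=M_*+St$.

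Call a run *regular* if, for all $t$, $r$ and $i$:

- the burst and arrivals of flow $r$ before frame $t$ total $\lambda_r\Theta(\tau_t)$, up to an error of at most $2\delta\Theta(\tau_t)$;
- $\big|\sum_{s<t}(d_s^i-Sq_s^i/T_s)\big|\le2\delta\Theta(\tau_t)$.

By the strong law and Azuma's inequality, a run is regular with probability at least $1/2$ for large $M_*$, uniformly over $\delta$-equalizing schedulers. In a regular run $T_t=O(t+1)$, so $\tau_t\to\infty$.

The *ideal response* $\bar q$ to $\mu$ is the backlog of the following fluid network. Flow $r$ has injected $\lambda_r\Theta(\tau)$ by time $\tau$, and each node transmits in FIFO order at a rate equal to its backlog. Let
$$\pi_d(u)=e^{-u}u^{d-1}/(d-1)!\quad(u\ge0),\qquad \pi_d(u)=0\quad(u<0).$$
A node's backlog and output rate both equal its input convolved with $\pi_1$. Define
$$b_1=\frac1K\sum_{d=1}^{3K}\pi_d,\qquad b_0=\frac1K\sum_{d=5K+1}^{6K}\pi_d,\qquad b_2=\frac1K\sum_{d=8K+1}^{11K}\pi_d,$$
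$$f=b_0*\mu,\qquad g=(b_1+b_2)*\mu+f/n,\qquad y=\pi_L*g.$$
Let $F,G,Y$ be the integrals of $f,g,y$ from $-\infty$.

A shared segment has input rate $g/n$, of which $f/n^2$ is through traffic, and output rate $y/n$. Fluid leaving at time $\sigma$ entered at the time $\phi(\sigma)\le\sigma$ given by $G(\phi(\sigma))=Y(\sigma)$, with $\phi(0)=0$. Through traffic therefore leaves at rate $x/n^2$, where
$$x=(F\circ\phi)'=\frac{f(\phi)\,y}{g(\phi)}\le ny,\qquad \bar q(\text{level }l)=\frac An\,\pi_l*x.\tag{2}$$
Since $\sum_d\pi_d\le1$,
$$y\text{ and each }n\bar q(\text{ray cell})\text{ have the form }k*\mu,\quad 0\le k\le\frac2K,\quad\int k\le7.\tag{3}$$

**Lemma 2.** In a regular run, $|q^i(\tau)-\bar q^i(\tau)|\le C|N|\delta\Theta(\tau)$ for all $i,\tau$.

*Proof.* Let $A_i(\tau)$ and $D_i(\tau)$ count the packets that have joined and left queue $i$, and let $U(\tau)=\int_0^\tau q^i$. Regularity gives $|D_i-U|\le3\delta\Theta$. From $U'=A_i-D_i$ we get $U=\pi_1*(A_i-(D_i-U))$. Since $\Theta$ is nondecreasing,
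$$|D_i-\pi_1*A_i|\le6\delta\Theta.$$
Errors in cumulative counts thus add along a ray, with at most $C\delta\Theta$ per node or source.

Let $\hat G(s)$ and $\hat F(s)$ count all packets and through packets that have entered a shared segment by time $s$, including any initially inside. Let $\hat Y(\tau)$ and $\hat X(\tau)$ count those that have left by time $\tau$. By FIFO both pairs describe prefixes of one sequence, so
$$|\hat X(\tau)-\hat F(s)|\le|\hat Y(\tau)-\hat G(s)|.$$
Taking $s=\phi(\tau)$ bounds the error in $\hat X$ by the errors in $\hat F,\hat G,\hat Y$. Errors then add along the drain as before. ∎

With $\delta=n^{-16}$, Lemma 2 and (1) give
$$\max_i\bar q^i-n^{-5}\Theta\ \le\ T\ \le\ 3\max_{\mathcal C}\bar q(\mathcal C)+n^{-5}\Theta.\tag{4}$$

**Proposition 1.** For a suitable absolute $A$ and large $n$, if (4) holds for all $\tau\ge0$, then $T\ge cn^{-4}\Theta$ for all $\tau\ge0$.

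This implies Theorem 1. From a large burst, with probability at least $1/2$, we have $T_t>S$ and $|q_t|\ge T_t\ge cn^{-4}(M_*+St)$ for all $t$.

Let $\mathcal E$ be the event $\liminf|q_t|/t>0$. For each $b$, whenever $|q_t|\le b$, one frame of Poisson arrivals creates such a burst with probability bounded below. The conditional probability of $\mathcal E$ is then at least some $c_b>0$. By Lévy's zero-one law it tends to zero almost surely outside $\mathcal E$. Hence $|q_t|>b$ eventually, almost surely.

It remains to prove Proposition 1.

### 2) The response to one pulse

Put $\Lambda=\log n$. Call a factor *negligible* if it is $O(n^{-k})$ for every $k$. Let $\Gamma_d$ have density $\pi_d$, and let $\mathrm{Po}(u)$ be Poisson with mean $u$. Then $\pi_d(u)=\Pr(\mathrm{Po}(u)=d-1)$ and $\Pr(\Gamma_d\le u)=\Pr(\mathrm{Po}(u)\ge d)$. We use two standard estimates.

- *Chernoff:* on $|u-d|\ge\frac14\Lambda\sqrt{\max\{d,K\}}$, both $\pi_d$ and its integral are negligible.
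- *Stirling:* for fixed $b$ and large $d$, $\pi_d(u)\ge c_b/\sqrt d$ when $|u-d|\le b\sqrt d$.

In the next lemma, $\mu$ is a measure as above, truncated at some time and translated. Let $W=[0,K)$, $M=\mu(W)>0$ and $J=M/n^3$. Put
$$g^\circ=(b_1+b_2)*\mu|_W,\qquad y^\circ=\pi_L*g^\circ.$$
Their integrals $G^\circ,Y^\circ$ increase to $6M$. Define $z$ by $Y^\circ(z)=3M$. Since $y^\circ/(6M)$ is a mixture of densities of $u+\Gamma_{L+d}$ with $u\in W$ and $d\le11K$, Chebyshev's inequality gives $|z-L|\le15K$.

**Lemma 3.** Suppose that $\mu$ has total mass at most $n^2M$, and has density at most $16J$ on $[-L/2,L/2]\setminus W$. Then:

(a) $\phi(z-Bn)<4.5K$ and $\phi(z+Bn)>7.5K$;

(b) $y^\circ(\sigma)\le C\Lambda^2\big(g(\phi(\sigma))+J\big)$ whenever $|\sigma-z|\ge K/8$.

*Proof.* We have $y^\circ\le M/K$ everywhere. By Stirling,
$$y^\circ(\sigma)\ge cM/K\quad\text{for }|\sigma-z|\le K.\tag{5}$$

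Let $Q=G-G^\circ$. It is nondecreasing and at most $7n^2M$. On $[-L/4,L/4]$ we have $Q'\le CJ$, because $W$ contributes at most $M/(nK)=J$ to $f/n$, and mass to the left of $-L/2$ has negligible weight. As $\Gamma_L$ has mean $L$ and variance $K^2$, for $v\in[0,12K]$ and $|\sigma-z|\le\Lambda K$,
$$|\mathrm E\,Q(\sigma-\Gamma_L)-Q(v)|\le\Delta:=CJ(K+|\sigma-z|).$$
With $s=\phi(\sigma)$, the FIFO identity reads $Y^\circ(\sigma)-G^\circ(s)=Q(s)-\mathrm E\,Q(\sigma-\Gamma_L)$. Monotonicity of $Q$ gives
$$Y^\circ(\sigma)\le G^\circ(s)+\Delta\ \text{ if }s\le12K,\qquad Y^\circ(\sigma)\ge G^\circ(s)-\Delta\ \text{ if }s\ge0.\tag{6}$$

(a) On $[4.5K,7.5K]$, $G^\circ$ differs from $3M$ by a negligible multiple of $M$. If $\phi(z+Bn)\le7.5K$, then (6) gives $Y^\circ(z+Bn)\le3M+CM/n$, with $C$ independent of $B$ once $Bn\le K$. But (5) gives $Y^\circ(z+Bn)\ge3M+cBM/n$. This is a contradiction for a large absolute $B$. The other inequality is symmetric.

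(b) If $|\sigma-z|>\Lambda K$, then $y^\circ(\sigma)\le J$ by Chernoff. Assume otherwise.

Consider a summand $\gamma=b_i*\mu|_W$ of $g^\circ$, with $a=0$ for $i=1$ and $a=8K$ for $i=2$. For $v\ge0$, $Kb_i(v)=\Pr(a\le\mathrm{Po}(v)<a+3K)$. At times up to $a+2K$, dropping the upper constraint changes $\gamma$ negligibly and makes it nondecreasing. At later times, dropping the lower constraint changes it negligibly and makes it nonincreasing. Its integral beyond $a+5K$ is negligible. Therefore
$$\int_{-\infty}^s\gamma\le CK(\gamma(s)+J)\ \ (s\le a+2K),\qquad\int_s^\infty\gamma\le CK(\gamma(s)+J)\ \ (s\ge a+2K).$$
So $G^\circ(s)$ is within $CK(g(s)+J)$ of $0$, $3M$ or $6M$, according as $s<2K$, $2K\le s\le10K$ or $s>10K$. By (6) and $0\le Y^\circ\le6M$,
$$\operatorname{dist}\big(Y^\circ(\sigma),\{0,3M,6M\}\big)\le C\Lambda K\,(g(s)+J).\tag{7}$$

Next, $(\log\pi_d)'(u)=(d-1)/u-1$, so $|(\log y^\circ)'|\le C\Lambda/K$ within distance $2\Lambda K$ of $z$. Integrating over length $K/\Lambda$ on each side of $\sigma$ shows that both $Y^\circ(\sigma)$ and $6M-Y^\circ(\sigma)$ are at least $cKy^\circ(\sigma)/\Lambda$. By (5), also $|Y^\circ(\sigma)-3M|\ge cM\ge cKy^\circ(\sigma)$. Together with (7), this proves (b). ∎

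### 3) Proof of Proposition 1

Put $\alpha_0=0$ and $W_j=[\alpha_j,\alpha_j+K)$. Define $M_j,J_j,y_j^\circ,z_j$ from $\mu|_{W_j}$ as above, and put
$$\alpha_{j+1}=z_j-K/8,\qquad V_j=[\alpha_j+K,\alpha_{j+1}).$$
Then $|\alpha_{j+1}-\alpha_j-L|\le16K$. We prove by induction that
$$T\le16J_j\text{ on }V_j,\qquad T\ge cJ_j\text{ on }V_j\cup W_{j+1},\qquad2M_j\le M_{j+1}\le17AM_j.\tag{8}$$

The kernel of $y$ in (3) is negligible on $[0,K]$. So on $W_0$, (2)–(4) give $\Theta'\le7\Theta/(nK)$, and $M_0\le2M_*$. The local-lane node of depth $1$ has ideal backlog at least $M_*/(2nK)$ there. Hence $T\ge cJ_0$ on $W_0$.

Assume (8) for all indices below $j$, and write $M=M_j$, $J=J_j$. Note that $\sum_{i\le j}M_i\le2M$.

*Step 1: a lower bound on $T$.* Let $\tau\in V_j\cup W_{j+1}$, and translate so that $\alpha_j=0$. Count the local-lane node of depth $1$ as shared node $0$. Shared node $l$ has ideal backlog at least
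$$\frac1{nK}\int_{W_j}\Pr\big(l\le\mathrm{Po}(\tau-u)<l+3K\big)\,\mu(du).$$
Take $l=\min\{L,(\lfloor\tau\rfloor-2K)^+\}$ and put $v=\tau-u$. If $l=0$, the probability is at least $1/2$. Otherwise $v>K$, and $[l,l+3K)$ contains at least $\sqrt v/2$ integers within $17\sqrt v$ of $v$. The probability is then at least $c$ by Stirling. By (4), $T(\tau)\ge cJ$ whenever $\Theta(\tau)\le67nM$.

*Step 2: the upper bound on $V_j$.* Suppose that $\tau$ is the first point of $V_j$ with $T(\tau)>16J$. Truncate $\mu$ at $\tau$, which changes no ideal quantity up to that time. Since $JL=nM$, the total mass is at most $66nM$. The error in (4) is thus at most $J$. By (3), each ray cell holds at most $4J+112J/n\le5J$. It suffices to show that each level holds at most $J$, since (4) then gives $T(\tau)\le16J$.

Let $\sigma\in(\alpha_j+K/4,\tau]$ and $s=\phi(\sigma)$. Lemma 3 applies to $W_j$ and, if $j\ge1$, to $W_{j-1}$. We have $z_{j-1}+K/8<\sigma<z_j-K/8$, so part (a) and monotonicity of $\phi$ give
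$$\alpha_{j-1}+7.5K<s<\alpha_j+4.5K.$$
For $j=0$ the lower bounds are omitted. All windows $W_i$ therefore have negligible weight in $f(s)$, and $f(s)\le17J$.

Also $g(s)\ge\mu[s-2K,s]/(2K)\ge c_AJ$. Indeed, either this interval contains the initial atom and $j=0$, or $T\ge c_AJ$ on all of it by (8), Step 1 and the bound on $W_0$.

The kernel bounds give $y\le\sum_{i\le j}y_i^\circ+CJ$. For $i\le j-2$, Chernoff gives $y_i^\circ(\sigma)\le J_i$. Part (b) of Lemma 3 covers the remaining terms. Hence $y(\sigma)\le C_A\Lambda^2g(s)$, and (2) yields
$$x(\sigma)\le C_A\Lambda^2J.$$
Earlier times $\sigma$ satisfy $\tau-\sigma\ge3K/4$, so they have negligible weight in $\pi_l*x(\tau)$ for $l\le K/2$, and $\int^\tau x\le\Theta(\tau)$. Each level therefore holds at most $C_A\Lambda^2J/n\le J$, as required.

*Step 3: the upper bound on $M_{j+1}$.* For $\tau\in W_{j+1}$, put $\nu(\tau)=\mu[\alpha_{j+1},\tau]$. By (3), ray cells hold at most $5J+2\nu/(nK)$. Up to time $\tau$, $y$ is at most $5M/K$ plus a negligible multiple of $\nu$. By (2) and (4),
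$$\nu'=T\le16AM/K+7\nu/(nK).$$
Thus $M_{j+1}\le17AM$. It follows that $\Theta\le67nM$ on $V_j\cup W_{j+1}$, so Step 1 gives the middle claim of (8).

*Step 4: growth.* Apply Lemma 3(a) to $W_j$, with $\mu$ truncated at the end of $W_{j+1}$. It gives
$$\int_{z_j-Bn}^{z_j+Bn}x\ \ge\ F(\alpha_j+7.5K)-F(\alpha_j+4.5K)\ \ge\ M/2.$$
For $\tau\in[z_j+K/4,z_j+K/2]\subset W_{j+1}$, take $l=\lfloor\tau-z_j\rfloor$. Since $l>R$, this level is a single node. Stirling gives $\pi_l(\tau-\sigma)\ge c/n$ for $|\sigma-z_j|\le Bn$. By (2) and (4), $T(\tau)\ge cAM/K$.

Integrating, $M_{j+1}\ge c'AM$ with $c'$ absolute. Choosing $A\ge2/c'$ completes the induction.

Finally, $T\ge cM_j/n^3$ and $\Theta\le67nM_j$ on $V_j\cup W_{j+1}$, and likewise on $W_0$ with $j=0$. ∎

## Appendix B: Proof of Theorem 2

### 1) Construction

Fix $A$ and a large $n$ as in Theorem 1, with $3A/n<\varepsilon$. Let $P$ be the set of transmitting nodes of $\mathcal U_n$. For $i,j\in P$, put $c_{ii}=|P|$ and $c_{ij}=1$ if $i\ne j$. Choose an integer $w\ge|P|$ such that
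$$\Pi=\Big\{\xi\ge0:\ \sum_jc_{ij}\xi_j\le w\ \text{ for all }i\Big\}$$
has integer vertices.

Take disjoint sets $Z_i$, $i\in P$, each of $2w+1$ *listeners*, which never transmit. Let $\Omega$ be the set of ways to choose a linear order on every $Z_i$. For each $\omega\in\Omega$:

- Make a copy of the routing tree of $\mathcal U_n$, with its flows.
- Join the copy of $j$ to the first $2c_{ij}$ listeners of $Z_i$ in the order $\omega$, for all $i,j\in P$.
- Give that node a *companion*, joined to the same listeners, with a one-hop flow of rate $n^{-6}$ to one of them.

Multiply all rates by $\beta=w/(|P||\Omega|)$. The copies of $j$ and their companions form *class* $j$.

Transmitters in the same copy share listeners, so two transmitters conflict exactly when they share a listener. In particular, $\chi(q)$ is unchanged if we average the entries of a node and its companion. Define
$$\psi_i(q)=\frac1w\sum_jc_{ij}\,q(\text{class }j),\qquad\psi=\max_i\psi_i.$$
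A conflict-free set of transmitters covers an even number of listeners in $Z_i$, hence at most $2w$. Thus $\psi_i(\mathbf 1_I)\le1$ and $\chi\ge\psi$. Call a vector on the transmitters *symmetric* if it is constant on each class.

**Lemma 4.** There is a constant $\kappa$, depending on the network, with the following property. If $q$ is within sup-distance $\eta\ge0$ of a symmetric vector whose entries are all at least $\kappa\eta$, then $\chi(q)=\psi(q)$.

*Proof.* First let $q\ge0$ be symmetric and nonzero. The class totals of $q/\psi(q)$ lie in $\Pi$, so they are a convex combination of integer points of $\Pi$. Each such point gives the class counts of a conflict-free set, since every choice of listeners of the prescribed sizes occurs. Average over permutations of the sets $Z_i$ and the exchange of nodes with companions. This gives $\chi(q)=\psi(q)$.

Call a conflict-free set *full* if $\psi_i(\mathbf 1_I)=1$ for all $i$. The point $w\mathbf 1/(2|P|-1)$ is a vertex of $\Pi$, so there is a full set meeting every class. A full set leaves one listener uncovered in each $Z_i$.

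Let $v,v'$ be nodes of one class whose listener sets agree, or differ by exchanging one listener. By symmetry, some full set contains $v$ and leaves the new listener of $v'$, if any, uncovered. Replacing $v$ by $v'$ keeps it full. So $\mathbf 1_v-\mathbf 1_{v'}$ is in the span of the full sets. These exchanges connect each class, so the span contains every vector with zero class totals.

Now let $\tilde q$ be the classwise average of $q$. Write $q-\tilde q=\sum_{I\text{ full}}\theta_I\mathbf 1_I$ with $|\theta_I|\le\kappa'\eta$, where $\kappa'$ depends only on the network. The vector
$$q'=q-\sum_{I\text{ full}}(\theta_I+\kappa'\eta)\mathbf 1_I=\tilde q-\kappa'\eta\sum_{I\text{ full}}\mathbf 1_I$$
is symmetric, and is nonnegative if $\kappa$ is large. Subtracting a multiple of a full set lowers every $\psi_i$ by that multiple. Hence
$$\chi(q)\le\psi(q')+\sum_{I\text{ full}}(\theta_I+\kappa'\eta)=\psi(q).\qquad∎$$

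Lemma 4 with $\eta=0$, after averaging companions, gives $\rho\le2(A/n+n^{-6})<\varepsilon$.

### 2) Optimality forces equalization

From here, $O(\cdot)$ hides constants that depend only on the network. Call frame $t$ *tight* if $\chi(q_t)=\psi(q_t)\ge S$. In a tight frame, choose $i$ with $\psi_i(q_t)=T_t$. Every schedule satisfies
$$\psi_i(\mathrm E_td_t-Sq_t/T_t)\le0.$$
All coefficients of $\psi_i$ are positive. Under a $\delta$-optimal scheduler each coordinate of its argument is at least $-\delta S$, so each is also at most $O(\delta)S$. Thus, given $\delta'>0$, we can choose $\delta\in(0,1)$ so that the scheduler is $\delta'$-equalizing in tight frames.

Start from a large burst. Define an auxiliary process that follows the scheduler until the first frame that is not tight. From then on, each node sends an unbiased random rounding of $Sq_t^i/T_t$ packets, ignoring conflicts. This process is $\delta'$-equalizing throughout, so with probability at least $1/2$ its run is regular for $\delta'$.

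The proof of Lemma 2 does not use conflicts, and it applies to each copy and companion. Up to $O(\delta')\Theta$, each copy of $j$ holds $\beta\bar q^j$ and each companion holds $\beta n^{-6}e$, where $e=\pi_1*\mu\le\Theta$. After averaging companions this ideal vector is symmetric. By Lemma 4, its value of $\chi$ lies between
$$\max_j\bar q^j\qquad\text{and}\qquad2\max_j\bar q^j+2n^{-6}\Theta.$$
So (4) holds if $\delta'$ is small. Proposition 1 gives $T\ge\zeta\Theta$, with $\zeta=cn^{-4}\le1$.

Since $e'=T-e$ and $\Theta'=T$, we have $(e-\zeta\Theta/2)'\ge-(e-\zeta\Theta/2)$. As $e(0)=\Theta(0)$, it follows that $e\ge\zeta\Theta/2$. After averaging companions, $q(\tau)$ is therefore within $O(\delta')\Theta$ of a symmetric vector whose entries are at least $\beta n^{-6}\zeta\Theta/4$.

For small $\delta'$ and $M_*>S/\zeta$, Lemma 4 shows that every frame is tight. On a regular run the auxiliary process is thus the true process, and its backlog grows linearly. The zero-one argument after Proposition 1 gives instability, and Lemma 1 gives the last sentence of the theorem. ∎

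## Appendix C: Proof of Theorem 3

Use the clock $\tau_t$ from an arbitrary initial state. Fix a horizon $t$, and put $\bar T=\max_{s\le t}T_s$ and $u=\lceil\log_2(2h|N|)\rceil$. By the strong laws for i.i.d. variables and bounded martingale differences, the following hold almost surely, uniformly over $[v,v']\subset[0,\tau_t]$:

- flow $r$ brings at most $\lambda_r\bar T(v'-v)+o(t)$ packets;
- node $i$ sends at least $\int_v^{v'}q^i-o(t)$ packets.

Let $k_l$ count the packets that are in queue $i$ at both times $v$ and $v+l$. If $k_{l+1}>0$, FIFO implies that all departures between $v+l$ and $v+l+1$ come from the original packets. Hence $k_l-k_{l+1}\ge k_{l+1}-o(t)$. As $k_0\le\bar T$, we get $k_u\le2^{-u}\bar T+o(t)$.

A packet that has been in the network for the last $hu$ clock units stayed at one node throughout one of $h$ consecutive blocks of length $u$. The number of such packets is at most
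$$h|N|2^{-u}\bar T+o(t)\le\bar T/2+o(t).$$
The remaining packets form a queue vector at most $hu\bar Ta+o(t)$. Therefore $T_s\le(hu\rho+\tfrac12)\bar T+o(t)$ for all $s\le t$. Since $hu\rho<1/2$, we conclude that $\bar T=o(t)$, and $|q_t|\le|N|\bar T=o(t)$. ∎
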